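# Curved Motion Makes Row Sparsity Useful in Convex Blind Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blurred image is a linear function of the outer product of the blur kernel and the image coefficients. Tofighi, Li and Monga proposed to estimate this matrix by minimizing its nuclear norm plus $\lambda$ times a row-sparsity norm. We ask whether this sum ever needs substantially fewer pixels than the better of its two terms. For images in a random subspace of large dimension $N$, we show that it does, and that the saving is determined by the geometry of the camera path. For a motion blur of length $\ell$, either norm alone needs of order $\ell N$ pixels. The weight $\lambda=\ell^{-1/2}$ needs of order $M^2N/\ell$ pixels, where $M$ is the length of the longest stretch of the path that is straight to within one pixel. No weight does better by more than a constant factor. Straight motion therefore gains nothing, while strongly curved motion is recovered from $O(N)$ pixels. These bounds are necessary and sufficient, and contain no logarithmic factors.

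## I. Introduction

A camera that moves during exposure convolves the scene with a kernel concentrated on its path. The path is unknown, although a box containing it is usually easy to guess. If the image lies in a known subspace, the data are linear in a rank-one matrix with one row for each pixel of the box. Only the rows on the path are nonzero. Tofighi, Li and Monga [1] use both properties: the kernel step of their method BD-RCS minimizes $\|X\|_*+\lambda\|X\|_{2,1}$, with $\lambda$ chosen by cross-validation.

**Related Works:** Let $L$ be the number of pixels, $K$ the size of the box and $N$ the dimension of the image subspace. For a Gaussian subspace, Ahmed, Recht and Romberg [2] proved that the nuclear norm alone succeeds when $L\gtrsim(K+\mu_h^2N)\log^3L$; see also [3]. Here $\mu_h$ is the largest Fourier modulus of the unit-norm kernel. The same factor appears in the guarantee for gradient descent of Li *et al.* [4], and in the recent invex method of Pinilla and Egiazarian [5]. Experiments in [4], [6] indicate that it reflects real behavior. For a motion blur of length $\ell$ one has $\mu_h^2\asymp\ell$, whatever the shape of the path.

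A second group of results uses sparsity alone. For an $s$-sparse factor, Ling and Strohmer [7] and Flinth [8] obtain recovery from $sN$ samples up to logarithms, using the entrywise $\ell_1$ norm and the row norm respectively. For motion blur this is again $\ell N$.

Adding the two norms is not expected to help. Oymak *et al.* [9] showed, for Gaussian and several other measurement ensembles, that a combination of norms is no better in order than the best single norm. Related bounds appear in [10], [11].

**Motivation and Contributions:** We ask for which kernels the row term in [1] reduces the number of pixels needed, and by how much. Theorem 1 gives a sufficient and a necessary condition for every kernel and every weight. They show that the row term can lower the effective spectral coherence of the kernel. Theorem 2 evaluates both conditions for motion blur and finds the optimal threshold up to constants. For strongly curved paths, the sum beats each of its terms, and each guarantee above, by a factor of order at least $\ell$.

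**Scope:** We analyze one exact solve of the convex program, with noiseless data, in the random subspace model of [2]. We prove nothing about the Haar subspaces used in the experiments of [1].

## II. Proposed Analysis

### A. Formulation of Deblurring as a Lifted Convex Program

Images are real arrays on $\mathbb Z_n^2$, with $L=n^2$, and $*$ is circular convolution. The bounding box is $\Omega=\{-r,\dots,r\}^2$, where $r\ge2$. Put $k=2r+1$ and $K=k^2$. The kernel $h\in\mathbb R^\Omega$ has support $S$ of size $s$. The image is $\mathbf Cm$, where $m\in\mathbb R^N$ is fixed and $\mathbf C\in\mathbb R^{L\times N}$ has independent $\mathcal N(0,1/L)$ entries. We normalize $\|h\|_2=\|m\|_2=1$.

Define the linear map $\mathcal A$ on $\mathbb R^{\Omega\times N}$ by $\mathcal A(uv^T)=u*\mathbf Cv$. The program of [1] is

$$\min_X\ \|X\|_*+\lambda\|X\|_{2,1}\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(hm^T),\tag{1}$$

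where $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows. For $\lambda=\infty$ the objective is $\|X\|_{2,1}$ alone. We say that (1) *succeeds* if $hm^T$ is its unique minimizer, and *fails* if $hm^T$ is not a minimizer.

Throughout, we assume that the image has many more parameters than the kernel:

$$L\ge N\ge a_0K\log K,\tag{2}$$

where $a_0\ge1$ is a sufficiently large absolute constant. The first inequality loses nothing. If $L<N$, projecting $m$ onto the row space of $\mathbf C$ almost surely lowers the objective.

### B. Recovery Thresholds for Arbitrary Kernels

Write $e(x)=\exp(2\pi ix)$ and $\mathbb T=\mathbb R/\mathbb Z$. For finitely supported $u$ on $\mathbb Z^2$, let

$$\hat u(\omega)=\sum_pu(p)e(-\omega\cdot p),\qquad\|u\|_A=\int_{\mathbb T^2}|\hat u(\omega)|\,d\omega.$$

On $\mathbb R^\Omega$ we have $\|u\|_\infty\le\|u\|_A\le\|u\|_2\le\sqrt K\|u\|_A$. The dual norm

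$$\mu(g)=\max\{\langle g,u\rangle:u\in\mathbb R^\Omega,\ \|u\|_A\le1\}$$

is a form of spectral coherence. By Parseval's identity,

$$\mu(g)\le\sup_\omega|\hat G(\omega)|\quad\text{for every finitely supported }G\text{ with }G|_\Omega=g.\tag{3}$$

For $\lambda<\infty$ define

$$\mathcal G_\lambda=\{h+\lambda\sigma:\ \sigma=\operatorname{sgn}h\text{ on }S,\ |\sigma|\le1\text{ on }\Omega\setminus S\},$$

$$D_\lambda(u)=\min_{g\in\mathcal G_\lambda}\langle g,u\rangle=\langle h,u\rangle+\lambda\sum_{p\in S}\operatorname{sgn}(h_p)u_p-\lambda\sum_{p\in\Omega\setminus S}|u_p|.$$

All our conclusions hold on a single event $\mathcal E$. We use the following shorthand for the threshold number of pixels.

- $L^\star\lesssim T$ means that on $\mathcal E$, (1) succeeds whenever $L\ge aT$.
- $L^\star\gtrsim T$ means that on $\mathcal E$, (1) fails whenever $L\le bT$.
- $L^\star\asymp T$ means both.

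The constants $a,b>0$, and all other implied constants, are absolute unless stated otherwise.

**Theorem 1.** *Under (2), there is an event $\mathcal E$ of probability at least $1-\exp(-b_0N/K)$, with $b_0>0$ absolute, on which the following hold for all kernels and weights simultaneously.*

*(a) For $\lambda<\infty$ and every $g\in\mathcal G_\lambda$,*
$$L^\star\lesssim N\left(\frac{\mu(g)\,\|g\|_2}{\langle g,h\rangle}\right)^2.$$

*(b) For $\lambda<\infty$ and every $u\in\mathbb R^\Omega$ with $D_\lambda(u)>0$,*
$$L^\star\gtrsim N\left(\frac{D_\lambda(u)}{\|u\|_A+\lambda\|u\|_2}\right)^2.$$

*(c) $L^\star\lesssim sN$ for $0\le\lambda\le\infty$, and $L^\star\asymp sN$ for $1\le\lambda\le\infty$.*

*(d) For $0\le\lambda\le K^{-1/2}$, $L^\star\asymp N\min_{g\in\mathcal G_\lambda}\mu(g)^2$.*

The proof is given in Sections V and VI. Part (d) describes what the row term does. Before coherence is measured, the empty pixels of the box may be filled with any values of size at most $\lambda$. These values can cancel peaks in the spectrum of the kernel.

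**Remark:** Convolving every column of $\mathbf C$ with one invertible filter does not change the feasible set of (1). The results therefore also hold for independent stationary Gaussian columns with any common, strictly positive power spectrum.

### C. Recovery Thresholds for Motion Blur

Let $I\subset[-r,r]$ be an interval of $\ell\ge2$ integers. A *path* is a function $f:I\to[-r/2,r/2]$ with $|f(x+1)-f(x)|\le1$, such that $I$ splits into at most $P$ intervals on each of which $f$ is convex or concave. Constants in statements about paths may depend on $P$.

The path is drawn on the pixel grid with the raised-cosine profile $\phi(y)=\cos^2(\pi y/2)\mathbf 1_{[-1,1]}(y)$. Its kernel is

$$h(x,y)=\rho^{-1}\mathbf 1_I(x)\,\phi(y-f(x)),\tag{4}$$

where $\rho$ makes $\|h\|_2=1$. The integer translates of $\phi$ sum to one, and at most two are nonzero at any point. Hence $\sqrt{\ell/2}\le\rho\le\sqrt\ell$ and $\ell\le s\le2\ell$.

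For $1\le W\le\infty$, let $M(W)$ be the largest number of consecutive points of $I$ on which $f$ differs from some affine function by at most $W$. Then $2\le M(W)\le\ell$, and $M(W)=\ell$ for $W\ge r/2$.

**Theorem 2.** *Assume (2), let $h$ be given by (4), and put $t=\lambda\sqrt\ell$.*

*(a) For $0\le t\le1$,*
$$L^\star\asymp N\,\frac{M(1/t)^2}{\ell}.$$

*(b) For $1\le t\le\infty$,*
$$N\,\frac{M(1)^2}{\ell}\lesssim L^\star\lesssim N\min\Big\{\ell,\ \frac{t^2M(1)^2}{\ell}\Big\}.$$

*(c) Suppose that for some $1\le d\le\ell$, all second differences $f(x+1)-2f(x)+f(x-1)$ lie in $[d/\ell^2,\,2d/\ell^2]$. Then for all $0\le t\le\infty$,*
$$L^\star\asymp\ell N\,\min\Big\{1,\ \frac{t^{-1}+t^2}{d}\Big\}.$$

The proof is given in Section VII. By (a) and (b), the weight $\lambda=\ell^{-1/2}$ is optimal up to constants for every path. In (c), the path departs from its chord by order $d$ pixels, and the best weight saves a factor of order $d$.

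The upper bound comes from placing a negative strip on each side of the path. The strips cancel the low frequencies of the kernel, and curvature makes the remaining frequencies small. A straight stretch has a spectral ridge that cannot be cancelled in this way.

## III. Results for Standard Blur Kernels

*Curved motion.* Take $\ell$ odd, $r=\ell$, and $f(x)=x^2/(2\ell)$ for $|x|<\ell/2$. Theorem 2(c) applies with $d=\ell$. Table I compares the result with the earlier guarantees for real or complex Gaussian subspaces.

**Table I.** Number of pixels for this parabolic blur, under (2).

| Method | Pixels | Type of bound |
|---|---|---|
| Nuclear norm [2] | $\ell N\log^3L$ | sufficient |
| Gradient descent [4] | $\ell N\log^2L$ | sufficient |
| Invex program [5] | $\ell N$ | sufficient |
| Row norm [8] | $\ell N$ times logarithms | sufficient |
| Program (1), $\lambda=0$ or $\infty$ | $\ell N$ | necessary and sufficient |
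| Program (1), $\lambda=\ell^{-1/2}$ | $N$ | necessary and sufficient |

The gain over both single norms has order $s$. By Theorem 1(c) and the necessity of $L\ge N$, no $s$-sparse kernel can have a larger gain. There is no conflict with [9]. Its lower bound is of order $N$ for matrices of this shape, and the nuclear norm attains that order for independent Gaussian measurements. For convolution with a motion kernel it does not.

*Linear motion.* If $f$ is affine, then $M(1)=\ell$. Thus $L^\star\asymp\ell N$ for every $\lambda\in[0,\infty]$. Exchanging the axes covers all directions.

*Defocus.* Suppose that $h\ge0$, and that $h\ge a$ on a square of side $2q-1$ with $aq^2\gtrsim\|h\|_1$. Sampled Gaussians and discs are examples. Let $u$ be the tent $(1-|x|/q)_+(1-|y|/q)_+$, translated to this square. Then $\|u\|_A=1$, $\|u\|_2\le q$ and $D_\lambda(u)\ge(a+\lambda)q^2$. Since $aq\le1$, the ratio in Theorem 1(b) is at least $aq^2$. Therefore $L^\star\gtrsim N\|h\|_1^2$ for every finite $\lambda$. Theorem 1(a) with $g=h$ attains this order at $\lambda=0$.

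In this model, then, the row term saves at most a constant factor on the two kernel types tested in [1], linear motion and Gaussian blur. That paper reports difficulty with more general motion and attributes it to the Haar basis. Our results are compatible with that explanation.

## IV. Conclusion

For blind deblurring in a random subspace, the sum of the nuclear norm and the row norm can outperform both terms by a factor of the order of the kernel's sparsity. For motion blur the optimal gain has order $(\ell/M(1))^2$, and is attained at $\lambda=\ell^{-1/2}$. For arbitrary kernels we have matched the upper and lower bounds only when $\lambda\le K^{-1/2}$ or $\lambda\ge1$. The intermediate range for such kernels, noisy data and wavelet subspaces are not settled here.

## V. Null Space of the Lifted Operator

We use four standard facts.

- **(F1)** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\kappa\sqrt{2z}$ with probability at most $\exp(-z)$ [12].
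- **(F2)** Let $\zeta_i(\Delta)$ be independent real processes and $\varepsilon_i$ independent random signs. Symmetrization and contraction [12, Ch. 11] give
$$\mathbb E\sup_\Delta\sum_i\big(\mathbb E|\zeta_i(\Delta)|-|\zeta_i(\Delta)|\big)\le2\,\mathbb E\sup_\Delta\sum_i\varepsilon_i\zeta_i(\Delta).$$
- **(F3)** A standard Gaussian $D\times N$ matrix with $D\le N$ has expected norm at most $\sqrt D+\sqrt N$. With probability at least $1-2\exp(-z^2/2)$, its singular values are all within $\sqrt D+z$ of $\sqrt N$ [13].
- **(F4)** For standard Gaussian $\gamma\in\mathbb R^\Omega$, the Salem–Zygmund inequality gives $\mathbb E\sup_\omega|\hat\gamma(\omega)|\lesssim\sqrt{K\log K}$ [14, Ch. 6].

Let $\Lambda=(n^{-1}\mathbb Z/\mathbb Z)^2$ be the set of image frequencies, and let $\operatorname{avg}$ denote the average over $\Lambda$. Partition $\mathbb T^2$ into the $K$ cells

$$Q_j=j/k+\big[-\tfrac1{2k},\tfrac1{2k}\big)^2,\qquad j\in\mathbb Z_k^2,$$

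and put $\Lambda_j=\Lambda\cap Q_j$. By (2), $n\ge3r\ge k$, so $1\le|\Lambda_j|\le4L/K$. Let $\alpha_j=(1+|j_1|)^{-2}(1+|j_2|)^{-2}$, where $|j_1|,|j_2|$ are distances to $k\mathbb Z$. Then $\sum_j\alpha_j\lesssim1$.

For an integer $q\ge1$, the tent $\chi_q(x)=(1-|x|/q)_+$ has sum $q$ and transform $\sin^2(\pi q\omega)/(q\sin^2\pi\omega)$. Consequently,

$$0\le\hat\chi_q(\omega)\lesssim\frac q{(1+q|\omega|)^2}\ \ \text{for }|\omega|\le\tfrac12,\qquad\hat\chi_q(\omega)\gtrsim q\ \ \text{for }|\omega|\le\tfrac1{2q}.\tag{5}$$

The first proposition collects classical sampling inequalities of Plancherel–Pólya type.

**Proposition 1.** *For $u\in\mathbb R^\Omega$ let $U_j=\sup_{Q_j}|\hat u|$. Then*
$$\sum_jU_j\lesssim K\|u\|_A,\qquad\sum_jU_j^2\lesssim K\|u\|_2^2,\qquad\|u\|_A\lesssim\operatorname{avg}|\hat u|.$$

*Proof.* Let $V$ be the tensor square of $2\chi_{2r}-\chi_r$. It equals one on $\Omega$ and is supported in $(-2r,2r)^2$. Hence
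$$\hat u(\omega)=\int\hat V(\omega-\omega')\hat u(\omega')\,d\nu(\omega')$$
when $\nu$ is Lebesgue measure. Since $n\ge3r$, this also holds when $\nu$ is the uniform probability on $\Lambda$. By (5),
$$U_i\lesssim K\sum_j\alpha_{i-j}\int_{Q_j}|\hat u|\,d\nu.$$
Summing over $i$ gives $\sum_iU_i\lesssim K\int|\hat u|\,d\nu$. This proves the first claim, and also the third because $\|u\|_A\le K^{-1}\sum_iU_i$. For the second, take Lebesgue measure. Young's inequality and Cauchy–Schwarz give
$$\sum_iU_i^2\lesssim K^2\sum_j\Big(\int_{Q_j}|\hat u|\Big)^2\le K\|u\|_2^2.\qquad\blacksquare$$

We next bound the matrices in $\ker\mathcal A$. As in work on rank-one measurements [15], we use an $\ell_1$ norm of the measurements.

**Proposition 2.** *With probability at least $1-2\exp(-N/K)$, every $\Delta\in\ker\mathcal A$ and every unit $v\in\mathbb R^N$ satisfy*

$$\|\Delta v\|_A\lesssim\sqrt{N/L}\,\big(\|\Delta m\|_A+\|\Delta(\mathrm{Id}-mm^T)\|_*\big),\tag{6}$$

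$$\|\Delta\|_F\lesssim\sqrt{N/L}\,\|\Delta\|_{2,1}.\tag{7}$$

*Proof.* For $\omega\in\Lambda$, let $\hat\Delta(\omega),\hat{\mathbf C}(\omega)\in\mathbb C^N$ list the transforms of the columns of $\Delta$ and $\mathbf C$. The transform of $\mathcal A(\Delta)$ at $\omega$ is $\hat{\mathbf C}(\omega)^T\hat\Delta(\omega)$. Call its real part $\zeta_\omega(\Delta)$.

We have $\zeta_{-\omega}=\zeta_\omega$, and different pairs $\{\omega,-\omega\}$ give independent symmetric processes. The vector $\hat{\mathbf C}(\omega)$ is standard complex Gaussian if $\omega\ne-\omega$. Otherwise it is standard real Gaussian and $\hat\Delta(\omega)$ is real. In both cases $\mathbb E|\zeta_\omega(\Delta)|\ge\frac12\|\hat\Delta(\omega)\|_2$.

Fix a compact set $\mathcal T$ of matrices and an even weight $w\ge0$ on $\Lambda$ with $\operatorname{avg}w^2=1$. Put
$$\Phi=\sup_{\Delta\in\mathcal T}\operatorname{avg}\big[w\,(\mathbb E|\zeta(\Delta)|-|\zeta(\Delta)|)\big].$$
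Apply (F2) to the pairs $\{\omega,-\omega\}$, and absorb the signs by symmetry. This gives $\mathbb E\Phi\le2\,\mathbb E\sup_{\mathcal T}\langle\Gamma,\Delta\rangle$, where $\Gamma$ has rows
$$\Gamma_p=\operatorname{avg}\big[w(\omega)e(-\omega\cdot p)\hat{\mathbf C}(\omega)\big],\qquad p\in\Omega.$$
Each row is real with distribution $\mathcal N(0,\mathrm{Id}/L)$. If $w=1$, these are $K$ distinct rows of $\mathbf C$.

By Cauchy–Schwarz and Parseval, $\Phi$ is $\kappa$-Lipschitz in $\mathbf C$ for the Frobenius norm, where $\kappa^2=\sup_{\mathcal T}\operatorname{avg}[w^2\|\hat\Delta\|_2^2]$. Every $\zeta_\omega$ vanishes on $\ker\mathcal A$. By (F1), with probability at least $1-\exp(-z)$, all $\Delta\in\mathcal T\cap\ker\mathcal A$ therefore satisfy

$$\tfrac12\operatorname{avg}\big[w\|\hat\Delta\|_2\big]\le2\,\mathbb E\sup_{\Delta'\in\mathcal T}\langle\Gamma,\Delta'\rangle+\kappa\sqrt{2z/L}.\tag{8}$$

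For (6), take $w=1$, $z=N/K$ and
$$\mathcal T=\{\Delta:\|\Delta m\|_A+\|\Delta(\mathrm{Id}-mm^T)\|_*\le1\}.$$
Then $\kappa\le\sqrt K$. The supremum in (8) is at most $\mu(\Gamma m)+\|\Gamma\|$, whose mean is $\lesssim\sqrt{N/L}$ by (2), (3), (F3) and (F4). Finally, Proposition 1 gives $\|\Delta v\|_A\lesssim\operatorname{avg}\|\hat\Delta\|_2$. This proves (6) by homogeneity.

For (7), let $\mathcal T$ be the unit ball of $\|\cdot\|_{2,1}$. Take $z=3N$ and $w=|\hat a|$, where $a$ runs over a $\frac12$-net of the unit sphere of $\mathbb R^\Omega$ with at most $5^K$ points. Now $\kappa\le1$, because $\|\hat\Delta(\omega)\|_2\le\|\Delta\|_{2,1}$. The expectation in (8) is
$$\mathbb E\max_p\|\Gamma_p\|_2\lesssim(\sqrt N+\sqrt{\log K})/\sqrt L.$$
The maximum of a seminorm on the sphere is at most twice its maximum on the net. Thus, except with probability $5^K\exp(-3N)\le\exp(-N)$,
$$\operatorname{avg}\big[|\hat a|\,\|\hat\Delta\|_2\big]\lesssim\sqrt{N/L}\,\|a\|_2\|\Delta\|_{2,1}\qquad\text{for all }a\in\mathbb R^\Omega,\ \Delta\in\ker\mathcal A.$$
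Substitute $a=\Delta\gamma$ and average over a standard Gaussian $\gamma\in\mathbb R^N$. We have $\mathbb E_\gamma|\hat a(\omega)|\ge\frac12\|\hat\Delta(\omega)\|_2$ and $\mathbb E_\gamma\|a\|_2\le\|\Delta\|_F$. Therefore $\|\Delta\|_F^2\lesssim\sqrt{N/L}\,\|\Delta\|_F\|\Delta\|_{2,1}$, which is (7). $\blacksquare$

The converse estimate is a quotient property in the sense of [16], for two norms at once. Krahmer and Stöger [17] used the regime $L\ll KN$ to construct nearly null descent directions. We need exactly null ones.

**Proposition 3.** *There is an absolute $\eta\in(0,\frac14]$ with the following property. If $L\le\eta^2KN/16$, then with probability at least $1-2K^2\exp(-\eta^2N/2)-K\exp(-2L/K)$, every $u\in\mathbb R^\Omega$ admits a real matrix $X$ such that*

$$\mathcal A(X)=\mathcal A(um^T),\qquad\|X\|_*\lesssim\sqrt{L/N}\,\|u\|_A,\qquad\|X\|_{2,1}\lesssim\sqrt{L/N}\,\|u\|_2.$$

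*Proof.* Let $H_j$ have rows $\hat{\mathbf C}(\omega)^T$ for $\omega\in\Lambda_j$. Thus $H_j=\sqrt L\,F_j\mathbf C$, where $F_j$ consists of the corresponding rows of the unitary Fourier matrix.

For a pair $i,j$, the real and imaginary parts of the rows of $F_i,F_j$ span a subspace of $\mathbb R^L$ of dimension at most $16L/K\le\eta^2N$. Apply (F3), with $z=\eta\sqrt N$, to the projection of $\sqrt L\,\mathbf C$ onto this subspace. Also apply (F1) to $\|H_jm\|_2$. With the stated probability, for all $i,j$,

$$\|N^{-1}H_iH_j^*-F_iF_j^*\|\le5\eta,\qquad\|H_jm\|_2\le4\sqrt{L/K}.\tag{9}$$

Here $F_iF_j^*$ is the identity if $i=j$ and zero otherwise.

Define windows $\beta_j(p)=\chi_r(p_1)\chi_r(p_2)e(j\cdot p/k)$ on $\Omega$. Let $\Theta_{ij}$ be the diagonal matrix of the values of $\hat\beta_j$ on $\Lambda_i$. By (5),
$$\|\Theta_{ij}\|\lesssim K\alpha_{i-j},\qquad\|\Theta_{jj}^{-1}\|\lesssim1/K.$$
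Given vectors $z_j\in\mathbb C^{\Lambda_j}$, put
$$v_j=N^{-1}H_j^*\Theta_{jj}^{-1}z_j,\qquad X=\sum_j\beta_jv_j^T.$$
Then $\|v_j\|_2\lesssim\|z_j\|_2/(K\sqrt N)$. Extend $\mathcal A$ complex-linearly. On $\Lambda_i$, the transform of $\mathcal A(X)$ is
$$\sum_j\Theta_{ij}H_iv_j=z_i+\sum_jE_{ij}z_j,\qquad E_{ij}=\Theta_{ij}\big(N^{-1}H_iH_j^*-F_iF_j^*\big)\Theta_{jj}^{-1}.$$

By (9), $\|E_{ij}\|\lesssim\eta\,\alpha_{i-j}$. Young's inequality lets us fix $\eta$ so that the block operator $E$ has norm at most $\frac12$ for both of the norms $\sum_j\|z_j\|_2$ and $(\sum_j\|z_j\|_2^2)^{1/2}$. Then $(\mathrm{Id}+E)^{-1}$ has norm at most 2 for both.

Let $z_j^0$ be the transform of $\mathcal A(um^T)$ on $\Lambda_j$. By (9), $\|z_j^0\|_2\le4\sqrt{L/K}\,U_j$. Choose $z=(\mathrm{Id}+E)^{-1}z^0$, so that $\mathcal A(X)=\mathcal A(um^T)$. Proposition 1 gives
$$\|X\|_*\le\sqrt K\sum_j\|v_j\|_2\lesssim\sqrt{L/N}\;K^{-1}\sum_jU_j\lesssim\sqrt{L/N}\,\|u\|_A.$$
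The characters $e(j\cdot p/k)$ are orthogonal on $\Omega$ and $0\le\chi_r\le1$, so $\|X\|_F^2\le K\sum_j\|v_j\|_2^2$. Hence
$$\|X\|_{2,1}\le\sqrt K\|X\|_F\lesssim\sqrt{L/N}\,\Big(K^{-1}\sum_jU_j^2\Big)^{1/2}\lesssim\sqrt{L/N}\,\|u\|_2.$$
Taking the real part of $X$ preserves the equation and increases neither norm. $\blacksquare$

## VI. Recovery Analysis Using Duality

*Proof of Theorem 1:* Let $\mathcal E$ be the event of Proposition 2, intersected with that of Proposition 3 when the latter applies. It does not depend on $h$ or $\lambda$. For large $a_0$, its complement has probability at most
$$4K^2\exp(-\eta^2N/K)\le\exp\big(-\eta^2N/(2K)\big).$$

**(a)** Write $g=h+\lambda\sigma$ and $\gamma=\langle g,h\rangle\ge1$. Both $\|g\|_2$ and $\mu(g)$ are at least $\gamma$, since $\|h\|_A\le\|h\|_2=1$. Let $\epsilon$ be the factor $\sqrt{N/L}$ in (6), multiplied by its implied constant. With a sufficiently large constant in the hypothesis on $L$,
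$$\epsilon\,\mu(g)\|g\|_2/\gamma\le\tfrac18.$$
In particular $\epsilon\le\frac18$.

Let $\Delta\in\ker\mathcal A$, and decompose it as
$$\Delta=um^T+Y,\qquad Y=hb^T+Z,\qquad Ym=0,\qquad h^TZ=0.$$
Then $b\perp m$ and $Zm=0$. The subgradient inequalities at $hm^T$ give
$$\|hm^T+\Delta\|_*\ge1+\langle h,u\rangle+\|Z\|_*,\qquad\|hm^T+\Delta\|_{2,1}\ge\|h\|_1+\langle\sigma,u\rangle.$$
So adding $\Delta$ increases the objective by at least

$$\langle g,u\rangle+\|Z\|_*.\tag{10}$$

Taking $v=m$ in (6) gives $\|u\|_A\le\|Y\|_*$. A second use of (6) shows that every unit $v$ satisfies

$$|\langle g,\Delta v\rangle|\le2\epsilon\,\mu(g)\|Y\|_*\le\frac{\gamma}{4\|g\|_2}\|Y\|_*.\tag{11}$$

If $b\ne0$, take $v=b/\|b\|_2$, so that $\Delta v=\|b\|_2h+Zv$. Then (11) yields
$$\|b\|_2\le\tfrac14\|Y\|_*+\frac{\|g\|_2}\gamma\|Z\|_*,$$
which also holds if $b=0$. Since $\|Y\|_*\le\|b\|_2+\|Z\|_*$, we obtain
$$\|Y\|_*\le\frac{8\|g\|_2}{3\gamma}\|Z\|_*.$$
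Now (11) with $v=m$ gives $|\langle g,u\rangle|\le\frac23\|Z\|_*$. Thus (10) is positive unless $Z=0$. If $Z=0$, the preceding bounds give $Y=0$ and then $u=0$. Hence (1) succeeds.

**(b)** We have $D_\lambda(u)\le\sqrt s\,(\|u\|_A+\lambda\|u\|_2)$ and $s\le K$. With a sufficiently small constant, the hypothesis on $L$ therefore implies $L\le\eta^2KN/16$. It also implies that the matrix $X$ of Proposition 3 satisfies
$$\|X\|_*+\lambda\|X\|_{2,1}\le\tfrac12D_\lambda(u).$$
For $\delta>0$, the matrix $(h-\delta u)m^T+\delta X$ is feasible. As $\delta\to0$, its objective is at most
$$\|h-\delta u\|_2+\lambda\|h-\delta u\|_1+\tfrac\delta2D_\lambda(u)=1+\lambda\|h\|_1-\tfrac\delta2D_\lambda(u)+o(\delta).$$
The objective at $hm^T$ is $1+\lambda\|h\|_1$, so (1) fails.

**(c)** If $\lambda\le s^{-1/2}$, apply (a) to $g=h+\lambda\operatorname{sgn}h$. It satisfies $\|g\|_2\le2$ and $\mu(g)\le\|g\|_1\le2\sqrt s$.

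Now let $s^{-1/2}<\lambda\le\infty$, and let $L$ exceed a large multiple of $sN$. By (7), every $\Delta\in\ker\mathcal A$ satisfies $\sqrt s\|\Delta\|_F\le\frac14\|\Delta\|_{2,1}$. Adding $\Delta$ raises the row norm by at least
$$\|\Delta\|_{2,1}-2\sqrt s\|\Delta\|_F\ge\tfrac12\|\Delta\|_{2,1}.$$
It lowers the nuclear norm by at most $\|\Delta\|_F\le\|\Delta\|_{2,1}/(4\sqrt s)$. So the objective strictly increases when $\Delta\ne0$.

For the lower bound take $u=\operatorname{sgn}h$. If $1\le\lambda<\infty$, the ratio in (b) is at least $\lambda s/((1+\lambda)\sqrt s)\ge\sqrt s/2$. If $\lambda=\infty$, the perturbation used in (b) changes the row norm by at most $\delta(-s+O(\sqrt{sL/N}))$ for small $\delta$. This is negative when $L/(sN)$ is small enough.

**(d)** For $\lambda\le K^{-1/2}$, every $g\in\mathcal G_\lambda$ has $\|g\|_2\le2$, so (a) gives the upper bound. Also $\lambda\|u\|_2\le\|u\|_A$, and the minimax theorem gives
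$$\max_{\|u\|_A\le1}D_\lambda(u)=\min_{g\in\mathcal G_\lambda}\mu(g)\ge1.$$
Applying (b) to a maximizer gives the lower bound. $\blacksquare$

## VII. Fourier Analysis of Motion Kernels

For functions on $\mathbb R$, a hat denotes the Fourier integral. The profile satisfies
$$\hat\phi(\xi)=\frac{\sin2\pi\xi}{2\pi\xi(1-4\xi^2)},\qquad|\hat\phi(\xi)|\lesssim(1+|\xi|)^{-3}.$$
Let $\psi$ be a finite linear combination of translates and dilates of $\phi$, and let $G(x,y)=c(x)\psi(y-f(x))$ with $c$ supported in $I$. Poisson summation in $y$ gives

$$\hat G(\omega)=\sum_{\xi\in\omega_2+\mathbb Z}\hat\psi(\xi)\sum_{x\in I}c(x)\,e(-\omega_1x-\xi f(x)).\tag{12}$$

The next estimate is a discrete form of the principle that Fourier transforms of convex arcs are controlled by their flat caps [18]. Its proof follows van der Corput's classical argument.

**Proposition 4.** *For finite $W\ge1$, real $\omega$ and $\xi\ne0$,*
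$$\Big|\sum_{x\in I}e(\omega x+\xi f(x))\Big|\lesssim\frac{(1+|\xi|)\,M(W)}{\min\{1,W|\xi|\}}.$$

*Proof.* Put $M=M(W)$ and $\vartheta=\min\{1,W|\xi|\}/M\le\frac12$. It suffices to treat one convex or concave piece, with its last point removed. The phase increments $a_x=\omega+\xi(f(x+1)-f(x))$ are monotone and lie in an interval of length $2|\xi|$. The piece therefore splits into $O(1+|\xi|)$ runs of consecutive points, each of one of the following two kinds.

On a run of the first kind, $|a_x-j|<\vartheta$ for a fixed integer $j$. Such a run has fewer than $M$ points. Otherwise, on $M+1$ consecutive points, $f$ would differ from an affine function of slope $(j-\omega)/\xi$ by at most $M\vartheta/|\xi|\le W$. The run thus contributes at most $M\le1/\vartheta$.

On a run of the second kind, $j+\vartheta\le a_x\le j+1-\vartheta$ for a fixed integer $j$. The Kusmin–Landau inequality [19] bounds an exponential sum with monotone increments in this range by $\cot(\pi\vartheta/2)\le1/\vartheta$. Summing over the runs proves the claim. $\blacksquare$

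**Proposition 5.** *Let $0<t<\infty$ and $W=\max\{1,1/t\}$. There is $g\in\mathcal G_\lambda$ with*
$$\mu(g)\lesssim(1+t)M(W)/\sqrt\ell,\qquad\|g\|_2\lesssim\langle g,h\rangle.$$

*Proof.* Let $\theta(y)=\phi(y-1)+\phi(y)+\phi(y+1)$. This function has values in $[0,1]$, equals one on $[-1,1]$, vanishes outside $[-2,2]$, and has integral 3. Put
$$\tau=\lambda\rho\asymp t,\qquad R=2+\frac1{3\tau}\asymp W,\qquad\sigma(y)=2\theta(y)-\theta(y/R),\qquad\psi=\phi+\tau\sigma.$$
Since $R\ge2$, we have $\sigma=1$ on $[-1,1]$ and $|\sigma|\le1$ everywhere. Therefore
$$G(x,y)=\rho^{-1}\mathbf 1_I(x)\psi(y-f(x))=h(x,y)+\lambda\mathbf 1_I(x)\sigma(y-f(x))$$
restricts on $\Omega$ to an element $g\in\mathcal G_\lambda$.

As $\tau R\lesssim1+t$, we have $|\hat\psi(\xi)|\lesssim(1+t)(1+|\xi|)^{-3}$. The choice of $R$ gives $\int\psi=1+\tau(6-3R)=0$. Moreover, $\psi$ is supported in $[-2R,2R]$ and $\int|\psi|\lesssim1+t$, so $|\hat\psi(\xi)|\lesssim(1+t)W|\xi|$. Together,
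$$|\hat\psi(\xi)|\lesssim(1+t)\min\{1,W|\xi|\}(1+|\xi|)^{-3}.$$
Insert this and Proposition 4 into (12), where a term with $\xi=0$ vanishes. We obtain
$$|\hat G(\omega)|\lesssim\frac{(1+t)M(W)}{\sqrt\ell}\sum_{\xi\in\omega_2+\mathbb Z}(1+|\xi|)^{-2}\lesssim\frac{(1+t)M(W)}{\sqrt\ell}.$$
The first claim follows from (3). For the second, $\|g\|_2\le1+t\sqrt{4R+1}\lesssim1+t$, while $\langle g,h\rangle=1+\lambda\ell/\rho\ge1+t$. $\blacksquare$

For the lower bounds we use a smooth strip along a nearly straight stretch of the path.

**Proposition 6.** *Let $1\le W\le r/2$ and $B=\lceil W/8\rceil$. Let $J\subset I$ be an interval on which $f$ is convex or concave and differs from an affine function by at most $W$. Put $q=\lceil|J|/4\rceil$. For a suitable $x_0\in J$, the array*
$$u(x,y)=\chi_q(x-x_0)\,\phi\big((y-f(x))/B\big)$$
*is supported in $\Omega\cap(J\times\mathbb Z)$ and satisfies $0\le u\le1$, $\|u\|_1=qB$ and $\|u\|_A\lesssim1$.*

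*Proof.* Since $|J|\ge4q-3$, we can choose $x_0$ so that $J$ contains all integers within $2q-2$ of $x_0$. The support claim follows from $B\le W\le r/2$. The identity $\|u\|_1=qB$ follows from $\sum_{y\in\mathbb Z}\phi((y-a)/B)=B$, valid for every real $a$.

Write $f$ on $J$ as an affine function plus $f_0$, where $|f_0|\le W$. The increments of $f_0$ are monotone. If $q\ge2$, each increment within the support of $\chi_q(\cdot-x_0)$ lies between the mean increments over the $q-1$ steps immediately to the left and to the right of that support. Its modulus is therefore at most $2W/(q-1)\le32B/q$.

It follows, also for $q=1$, that the sequence
$$b_\xi(x)=\chi_q(x-x_0)\,e(-\xi f_0(x)/B)$$
has increments of size $O((1+|\xi|)/q)$. It is bounded by one and has $2q-1$ nonzero entries. As in Carlson's inequality, Cauchy–Schwarz and Parseval give
$$\Big(\int_{\mathbb T}|\hat b_\xi|\Big)^2\le\int_{\mathbb T}\frac{d\omega}{1+q^2|e(\omega)-1|^2}\cdot\Big(\|b_\xi\|_2^2+q^2\|b_\xi(\cdot+1)-b_\xi\|_2^2\Big)\lesssim(1+|\xi|)^2.$$

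Now apply (12) to $u$, take absolute values, and integrate over $\mathbb T^2$. The affine part of $f$ only translates $\omega_1$ and changes a phase. After rescaling $\xi$ by $B$,
$$\|u\|_A\le\int_{\mathbb R}|\hat\phi(\xi)|\Big(\int_{\mathbb T}|\hat b_\xi|\Big)d\xi\lesssim\int_{\mathbb R}(1+|\xi|)^{-2}d\xi\lesssim1.\qquad\blacksquare$$

*Proof of Theorem 2:* Since $s\asymp\ell$, Theorem 1(c) gives $L^\star\lesssim\ell N$ for every $t$, and settles $t=\infty$. Theorem 1(a) and Proposition 5 give the remaining upper bounds in (a) and (b).

For the lower bounds, let $t<\infty$ and
$$W=\min\big\{r/2,\max\{1,1/t\}\big\}.$$
Then $M(W)=M(\max\{1,1/t\})$. An interval attaining $M(W)$ meets some convex or concave piece in an interval $J$ with $|J|\ge M(W)/P$. Take $u$ from Proposition 6, so that $M(W)\lesssim q\le\ell$. There are two cases.

- If $B=1$, then $u$ is supported in $S$. Since $\sum_y\phi(y-a)^2\ge\frac12$, we have $D_\lambda(u)\ge(\frac12+t)q/\sqrt\ell$. Also $\lambda\|u\|_2\le\lambda\sqrt q\le t$.
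- If $B\ge2$, then $W>8$, $tW\le1$ and $B\le W/4$. On $S$ we have $u(x,y)\ge\frac12\chi_q(x-x_0)$, so $\langle h,u\rangle\ge q/(2\sqrt\ell)$. Since $\lambda\|u\|_1=tqB/\sqrt\ell\le q/(4\sqrt\ell)$, it follows that $D_\lambda(u)\ge q/(4\sqrt\ell)$. Also $\lambda\|u\|_2\le t\sqrt B\le1$.

In both cases the ratio in Theorem 1(b) is $\gtrsim M(W)/\sqrt\ell$. This completes (a) and (b).

For (c), on any interval of $j+1$ points, $f$ differs from its chord by at most $dj^2/(4\ell^2)$. Conversely, if $f$ is within $W$ of an affine function on $[x-j,x+j]$, then
$$dj^2/\ell^2\le f(x+j)-2f(x)+f(x-j)\le4W.$$
Since $d\le\ell$, these inequalities give
$$M(W)\asymp\ell\min\{1,\sqrt{W/d}\}\qquad\text{for }W\ge1.$$
Substitution in (a) and (b) proves (c), except for the lower bound when $1\le t<\infty$.

For that bound, put $M_1=\lceil\ell/\sqrt d\rceil$ and choose $\lfloor\ell/M_1\rfloor\le\sqrt d$ disjoint intervals of $M_1$ points in $I$. They cover at least $\ell/2$ points, and on each of them $f$ is within one of its chord. Let $u$ be the sum of the corresponding arrays from Proposition 6 with $W=1$. Then $u$ is nonnegative and supported in $S$, and
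$$\|u\|_1\ge\ell/8,\qquad\|u\|_2\le\sqrt\ell,\qquad\|u\|_A\lesssim\sqrt d.$$
Hence
$$\frac{D_\lambda(u)}{\|u\|_A+\lambda\|u\|_2}\gtrsim\frac{t\sqrt\ell}{\sqrt d+t}.$$
Theorem 1(b) now gives $L^\star\gtrsim\ell N\min\{1,t^2/d\}$, as required. $\blacksquare$
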